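# PID Gain Mapping with a Saturating Actuator: Exact Tuning Conditions for Nonlinear Second-Order Plants without Negative Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gain mapping of Zhu, Yu and Liu tunes a PID controller through one parameter $T$. A small $T$ tends to saturate the actuator, which their analysis does not cover. We study PID control with back-calculation anti-windup, positive gains, an unfiltered derivative and a constant set point. The scalar plant $\ddot q=f(q,\dot q,u)$ has a hard or soft input saturation, and only the bounds $f_q\le a$, $f_{\dot q}\le0$, $f_u\ge b$ are known, with $a\ge 0$ and $b>0$. Let $K_D$ be the derivative gain, and let $T_i,T_d,T_t$ be the integral, derivative and anti-windup times. Suppose that $bK_D>1/T_i+aT_d$ and $1/T_t\ge 1/T_i+aT_d$. We prove that, at every saturation level, each bounded solution either converges to the set point or is asymptotically saturated on one side. If the actuator cannot stall and can brake any initial speed, the set point is globally asymptotically stable. The first inequality is necessary for these guarantees to hold over the whole class. The second is necessary under a side condition, which holds when $aT_t^2\le1$ and for every gain-mapped controller with $T_t=T$. For such a controller with $b\ge1$, the admissible values of $T$ are exactly those with $aT(1+k_dT)\le k_d$, where $k_d$ is the nominal derivative gain.

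## I. INTRODUCTION

A provable tuning rule for Proportional-Integral-Derivative (PID) control should apply to a loop whose actuator is bounded. Zhu, Yu and Liu [1] write a PID controller as a nominal PD controller plus an uncertainty and disturbance estimator (UDE) [2] with time constant $T$. For a linear plant with an unlimited input, they obtain stability when $T$ is below an unspecified threshold. They observe that a small $T$ makes the input peak, and they leave nonlinear plants for future work. Thus it remains to find the threshold, and to see whether one-parameter tuning survives the saturation that it provokes.

For unlimited inputs, Zhao and Guo [3], [4] gave explicit gain regions for nonlinear uncertain plants. The closest result to ours is due to Zhao, Zhu and Guo [5]. Under one-sided bounds on the derivatives of $f$, they prove that one Routh–Hurwitz test is necessary and sufficient for global regulation. They need an input gain that is bounded away from zero, which excludes saturation.

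A standard remedy for saturation is back-calculation [6], [7]. Its time constant is commonly set by the rules of thumb $T_d<T_t<T_i$ and $T_t=\sqrt{T_iT_d}$ [8]. Stability theory is available for linear plants [9], [10]. For nonlinear plants there are model-based compensators [11], semiglobal results for robots [12], and low-gain results for stable plants [13]. We know of no earlier necessary and sufficient global condition for saturated PID control over a class of nonlinear uncertain plants.

This paper gives such a condition for scalar second-order plants without negative damping, with constant set points.

- Theorem 1 shows that the Routh–Hurwitz test and one inequality for $T_t$ exclude hunting. They give global regulation when the actuator is strong enough in a static sense.
- Theorem 2 constructs periodic solutions when the first inequality fails and, under a side condition, when the second fails. For $T_t\le T_i$, the latter counterexample to regulation uses a soft saturation.
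- Theorem 3 gives the exact admissible set of $T$ for the gain mapping, where the side condition is automatic.

Our coordinates, and the idea of adding a two-variable storage function to a mechanical energy, are those of [5]. There the storage function solves a Hamilton–Jacobi equation. Saturation destroys both the integrator-chain form and the strict monotonicity used in that argument. We therefore build a different function, an explicit supremum over chains of points in the spirit of available storage [14], and give a new analysis of the limit sets.

We write $r^+=\max\{r,0\}$, $\operatorname{med}$ for the median of three numbers, and $\operatorname{sat}_\rho(v)=\operatorname{med}\{-\rho,v,\rho\}$. Subscripts on $f$ denote partial derivatives. Points of $\mathbb R^2$ are ordered componentwise.

## II. PROBLEM FORMULATION

Consider the plant
$$\ddot q=f(q,\dot q,u),\qquad u=\varphi(v),\tag{1}$$
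where $f\in C^1(\mathbb R^3)$ is unknown and may contain a constant load.

The *limiter* $\varphi$ is nondecreasing and 1-Lipschitz, and it is constant near $+\infty$ and near $-\infty$. It equals the identity on an interval $[u_-,u_+]$ with $u_-<u_+$. It is a *hard saturation* if its range is $[u_-,u_+]$, and a *soft* one otherwise. The excess $\psi(v)=v-\varphi(v)$ is nondecreasing and vanishes on $[u_-,u_+]$.

For a constant set point $q_d$, put $\tilde q=q_d-q$. The PID controller with back-calculation is
$$v=K_P\tilde q+K_D\dot{\tilde q}+I,\qquad \dot I=K_I\tilde q+\frac{u-v}{T_t},\tag{2}$$
with $K_P,K_I,K_D,T_t>0$. We use the abbreviations
$$T_i=\frac{K_P}{K_I},\quad T_d=\frac{K_D}{K_P},\quad \lambda=\frac1{T_t},\quad A=\lambda K_P-K_I .$$

**Assumption 1:** For known $a\ge0$ and $b>0$, the bounds $f_q\le a$, $f_{\dot q}\le0$ and $f_u\ge b$ hold for all $q,\dot q$ and all $u$ in the range of $\varphi$.

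Springs and dampers may be arbitrarily strong, and damping may be absent. Linear negative damping must be excluded, since no bounded input globally regulates $\ddot q=c\dot q+bu$ with $c>0$.

**Assumption 2:** $f(q,0,u_-)<0$ for $q\ge q_d$, $f(q,0,u_+)>0$ for $q\le q_d$, and the integrals of these two functions over the respective half-lines diverge.

Under Assumptions 1 and 2 there is a unique $u^*\in(u_-,u_+)$ with $f(q_d,0,u^*)=0$. Whenever such a $u^*$ exists, we call $(q,\dot q,I)=(q_d,0,u^*)$ the *regulation equilibrium*. If $a=0$, Assumption 2 says only that $u^*$ exists. It also holds for a pendulum whose motor torque exceeds the largest gravity torque.

Suppose that the saturation is hard and $u^*$ exists. If a sign condition in Assumption 2 fails, then every controller (2) has a second, stalled equilibrium. If an integral converges and $f$ is independent of $\dot q$, then no input can stop a sufficiently fast motion.

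A bounded solution *settles* if it converges to the regulation equilibrium, or $\limsup u(t)\le u_-$, or $\liminf u(t)\ge u_+$. Otherwise it *hunts*. We ask two questions.

**Q1:** Which parameters exclude hunting for every plant, set point and hard saturation satisfying Assumption 1?

**Q2:** Which parameters make the regulation equilibrium globally asymptotically stable for every plant, set point and limiter satisfying Assumptions 1 and 2?

The answers involve the conditions
$$bK_PK_D>K_I+aK_D,\tag{C1}$$
$$K_P/T_t\ge K_I+aK_D.\tag{C2}$$
Condition (C1) is the Routh–Hurwitz test for the unsaturated plant $\ddot q=aq+bu$. Condition (C2) reads $A\ge aK_D$, or equivalently $1/T_t\ge1/T_i+aT_d$.

## III. THE SATURATED GAIN MAPPING: STRUCTURE, STABILITY AND SHARPNESS

### A. The gain mapping with a bounded input

The mapping of [1] is
$$K_P=k_p+\frac{k_d}{T},\qquad K_D=k_d+\frac1T,\qquad K_I=\frac{k_p}{T},\tag{3}$$
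with $k_p,k_d,T>0$. Put $u_0=k_p\tilde q+k_d\dot{\tilde q}$ and $\hat d=u_0-v$, so that the command is $v=u_0-\hat d$.

**Lemma 1:** Under (2) and (3),
$$T\dot{\hat d}=-\hat d+(\ddot q-u)+(1-T/T_t)(u-v).$$

**Proof:** We have $T\hat d=-k_d\tilde q-\dot{\tilde q}-TI$. Hence $T\dot{\hat d}=\ddot q-u_0-(T/T_t)(u-v)$. Substitute $u_0=v+\hat d$. ∎

So $\hat d$ remains a first-order estimate of the lumped uncertainty $\ddot q-u$ during saturation exactly when $T_t=T$. This is the familiar device of feeding an observer with the saturated input [7], [15]. We first treat an arbitrary $T_t$.

### B. A storage function

In this subsection and the next, Assumption 1, (C1) and (C2) hold, and $q$ is translated so that $q_d=0$. Put $x=q$, $y=\dot q$ and $\xi=y-I/K_D$. Then $v=-K_Px-K_D\xi$, and the closed loop is
$$\dot x=y,\qquad \dot y=F(x,y,\xi),\qquad \dot\xi=G(x,y,\xi),\tag{4}$$
where
$$F=f(x,y,\varphi(v)),\qquad M(x,\xi)=\frac{K_Ix+\lambda\psi(v)}{K_D},\qquad G=F+M .$$

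**Lemma 2:** Let $m=\min\{bK_D,\lambda\}$. The function $F$ is nonincreasing in $y$ and $\xi$, and $M$ is nonincreasing in $\xi$. The function $G+m\xi$ is nonincreasing in each of $x$, $y$ and $\xi$.

**Proof:** The claims about $F$, $M$ and the variable $y$ are immediate. If $v$ falls by $\Delta$, then $\varphi$ and $\psi$ fall by nonnegative amounts with sum $\Delta$. Hence $f+\lambda\psi/K_D$ falls by at least $m\Delta/K_D$. Raising $\xi$ by $h$ therefore lowers $G$ by at least $mh$. Raising $x$ by $h$ changes $G$ by at most $(aK_D+K_I-mK_P)h/K_D\le0$. ∎

It follows that $G(x,0,\cdot)$ has a unique zero $\xi_0(x)$, and that $\xi_0$ is continuous and nonincreasing. Define
$$\begin{aligned}
\sigma(x,\xi)&=\xi-\xi_0(x),\\
\Phi(x,\xi)&=F(x,0,\xi_0(x))-F(x,0,\xi),\\
D(x,y,\xi)&=F(x,0,\xi)-F(x,y,\xi),\\
H(x,y)&=\tfrac12y^2+W(x),\qquad W(x)=-\int_0^xF(r,0,\xi_0(r))\,dr .
\end{aligned}$$
Here $\Phi$ is nondecreasing in $\xi$ and vanishes when $\sigma=0$. The damping force $D$ satisfies $yD>0$ whenever $D\ne0$. Also $W'(x)=M(x,\xi_0(x))$. Along (4),
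$$\dot H=-y\Phi-yD=yG+y\,[M(x,\xi_0(x))-M(x,\xi)].\tag{5}$$
In particular,
$$\dot H\le yG\quad\text{if }\sigma>0\text{ and }y<0.\tag{6}$$

The energy $H$ may increase, and we now construct a correction. Put
$$\bar U_+(x,\xi)=\int_{-\infty}^x\Phi^+(r,\xi)\,dr .$$
This integral is finite. Indeed, $\Phi(r,\xi)>0$ requires $\varphi$ to be nonconstant on $[-K_Pr-K_D\xi,\infty)$, which fails for very negative $r$. Since $\xi_0$ is nonincreasing, $\bar U_+=0$ where $\sigma\le0$.

Fix $R>0$. For $z=(x,\xi)$ let
$$Y(z)=\sup\big(\{0\}\cup\{r\in[0,R]:G(x,-r,\xi)<0\}\big).$$
By Lemma 2, $Y$ is nondecreasing in both arguments. For $z\le z'=(x',\xi')$ put
$$c(z,z')=\min\Big\{\int_x^{x'}\Phi^+(r,\xi)\,dr,\ \ Y(z)(\xi'-\xi)\Big\},$$
and define
$$U_+(z)=\sup\Big\{\sum_{i=0}^{n-1}c(z_i,z_{i+1}):\ n\ge1,\ z_0\le\dots\le z_n=z\Big\}.$$
Monotonicity of $\Phi$ in $\xi$ gives $0\le U_+\le\bar U_+$. For $z\le z'$ we also have
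$$U_+(z')-U_+(z)\ge c(z,z')\ge0,\tag{7}$$
$$U_+(x',\xi)-U_+(x,\xi)\le\int_x^{x'}\Phi^+(r,\xi)\,dr,\tag{8}$$
$$U_+(x,\xi')-U_+(x,\xi)\le Y(x,\xi')(\xi'-\xi).\tag{9}$$

Inequality (7) follows by appending a step to a chain.

For (8), take a chain ending at $(x',\xi)$ and replace each first coordinate $x_i$ by $\min\{x_i,x\}$. A step with $x_i<x$ keeps its starting point and the second entry of its minimum. A step with $x_i\ge x$ loses at most its first entry. In either case the loss is at most the integral of $\Phi^+(\cdot,\xi)$ over $[x_i,x_{i+1}]\cap[x,x']$. Summing gives (8).

For (9), truncate the second coordinates at $\xi$ in the same way. Each step loses at most $Y(x,\xi')$ times the height removed from it.

By (7)–(9), $U_+$ is locally Lipschitz. The reflection $(x,y,\xi)\mapsto-(x,y,\xi)$ preserves the structure of (4) and Lemma 2. Applying the construction to the reflected system gives functions $0\le U_-\le\bar U_-$ that vanish where $\sigma\ge0$. Set
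$$V_R=H+U_++U_-,\qquad \bar V=H+\bar U_++\bar U_-.$$
Then $H\le V_R\le\bar V$, and $\bar V$ does not depend on $R$.

**Lemma 3:** Along any solution of (4) with $|y|<R$, the following holds at almost every time: $\dot V_R\le0$, with strict inequality if $DG\ne0$.

**Proof:** Fix a time $t$ at which the locally Lipschitz functions $U_\pm(z(t))$ are differentiable. If $\sigma=0$, both are at their minimum value $0$, so their derivatives vanish and $\dot V_R=-yD$. By symmetry it remains to treat $\sigma>0$, where $U_-$ vanishes locally. We compare the times $t$ and $t+h$ as $h\downarrow0$.

*Case 1: $y\ge0$.* Here $G\le G(x,0,\xi)<0$, so $\xi$ decreases. By (7) and (8), $\dot U_+\le y\Phi$. Then (5) gives $\dot V_R\le-yD$.

*Case 2: $y<0$ and $G<0$.* Choose $r\in(|y|,R)$ with $G(x,-r,\xi)<0$. By continuity, $Y\ge r$ near $z(t)$. Since $z(t+h)\le z(t)$, (7) gives $\dot U_+\le-\min\{|y|\Phi,\ r|G|\}$. By (5) and (6),
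$$\dot V_R\le\max\{-yD,\ -(r-|y|)|G|\}.$$

*Case 3: $y<0$ and $G>0$.* Choose $r\in(0,|y|)$ with $G(x,-r,\xi)>0$. Then $Y\le r$ near $z(t)$. Since $x$ decreases, (7) and (9) give $\dot U_+\le rG$. By (6), $\dot V_R\le-(|y|-r)G<0$.

*Case 4: $y<0$ and $G=0$.* Now (7) and (9) give $\dot U_+\le0$, and (6) gives $\dot H\le0$. ∎

The construction of $V_R$ and this proof use only the continuity of $F$ and $M$, the relation $G=F+M$, the properties in Lemma 2, and the finiteness of $\bar U_\pm$.

### C. Closed-loop system analysis

The function $V_R$ need not decrease strictly, because an undamped plant can swing freely while the actuator is saturated. The next lemma describes the motions that can persist.

**Lemma 4:** Let $\Omega$ be the $\omega$-limit set of a bounded solution of (4). Then $D=0$ on $\Omega$, and $u$ is constant along each orbit in $\Omega$.

**Proof:** *Step 1: $D=0$ on $\Omega$.* Take $R>\sup|y|$. By Lemma 3, $V_R$ is constant on the compact invariant set $\Omega$. Lemma 3 and continuity then give $DG=0$ on $\Omega$.

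Take an orbit in $\Omega$, and suppose that $J$ is a component of $\{t:D\ne0\}$. On $J$ we have $G=0$ and $y\ne0$, so $\xi$ is constant and $x$ is monotone. Hence
$$D=G(x,0,\xi)-G(x,y,\xi)=G(x(t),0,\xi)$$
is monotone on $J$.

At a finite end of $J$, $D$ tends to zero. At an infinite end, $y$ tends to zero along a sequence because $x$ is bounded, and so does $D$. A monotone function with zero limits at both ends vanishes. This contradicts the choice of $J$.

*Step 2: $\bar V$ is constant on $\Omega$.* For $\epsilon>0$, replace $F$ by
$$F^\epsilon=\operatorname{med}\{F(x,0,\xi)-\epsilon,\ F(x,y,\xi),\ F(x,0,\xi)+\epsilon\}.$$
Then $G^\epsilon=F^\epsilon+M$ is the corresponding median formed from $G$. Medians preserve the properties in Lemma 2, and $H,\sigma,\Phi,\bar U_\pm$ are unchanged.

By Step 1, $D\to0$ along our solution, so it eventually solves the modified system. Let $V^\epsilon$ be the function of Lemma 3 for that system, with $R=1/\epsilon$. For small $\epsilon$ it is eventually nonincreasing along the solution, and hence constant on $\Omega$.

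It suffices to show that $V^\epsilon\to\bar V$ pointwise. Let $\sigma(z)>0$, and take $z_1=(x_1,\xi_1)$ with $x_1<x$, $\xi_1<\xi$ and $\sigma(z_1)>0$. For small $\epsilon$ we have $G^\epsilon(x_1,\cdot,\xi_1)<0$, so $Y(z_1)=1/\epsilon$. Thus, for all sufficiently small $\epsilon$,
$$c(z_1,z)=\int_{x_1}^x\Phi^+(r,\xi_1)\,dr .$$
The supremum of these integrals over such $z_1$ is $\bar U_+(z)$. Since $V^\epsilon\le\bar V$, convergence follows. The case $\sigma<0$ is symmetric, and $\sigma=0$ is trivial.

*Step 3: $u$ is constant on orbits.* Along an orbit in $\Omega$, $v$ is $C^1$ and $u$ is Lipschitz. Suppose that $\dot u(t)$ exists and is nonzero. Then $\dot v(t)\ne0$, and $\kappa=\varphi'(v(t))$ exists and lies in $(0,1]$.

Assume first that $\sigma>0$ at time $t$. Since $D=0$, we have $\dot\xi=G(x,0,\xi)<0$. Put $\Delta=\xi(t)-\xi(t+h)=|G|h+o(h)$. The change of $\bar U_+$ due to $x$ cancels $\dot H=-y\Phi$ to first order. Fix $\delta>0$ so small that $\sigma>0$ on $[x-\delta,x]\times\{\xi\}$. Then, as $h\downarrow0$,
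$$\begin{aligned}
\bar V(t)-\bar V(t+h)&=\bar U_+(x,\xi)-\bar U_+(x,\xi-\Delta)+o(h)\\
&\ge b\int_0^\delta[\varphi(v+K_Pr+K_D\Delta)-\varphi(v+K_Pr)]\,dr+o(h)\\
&=\frac{bK_D}{K_P}[\varphi(v+K_P\delta)-\varphi(v)]\,\Delta+o(h).
\end{aligned}$$
The last bracket is positive because $\kappa>0$. This contradicts Step 2. The case $\sigma<0$ is symmetric.

Hence $\sigma=0$ at time $t$. So $\dot\xi=0$ and $y=-\dot v/K_P\ne0$, and
$$\frac{d}{dt}G(x,0,\xi)=\frac{y}{K_D}\Big[K_Df_q+K_I-\kappa f_uK_PK_D-(1-\kappa)\lambda K_P\Big].$$
The bracket is negative by (C1), (C2) and $\kappa>0$. Thus $t$ is an isolated zero of $\sigma$ along the orbit. There are only countably many such times, so $\dot u=0$ almost everywhere. ∎

**Theorem 1:** Consider the loop (1)–(2) with any limiter and any constant set point. Suppose that Assumption 1, (C1) and (C2) hold. Then:

1) every bounded solution settles;

2) if Assumption 2 also holds, the regulation equilibrium is globally asymptotically stable.

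**Proof:** Differentiating $v$ in (2) gives
$$\dot v+\lambda\psi(v)=-(K_D\ddot x+K_P\dot x+K_Ix).\tag{10}$$

*Statement 1).* Take an orbit in $\Omega$ whose constant input lies in $(u_-,u_+)$. Then $v=u$, so the left side of (10) vanishes. Since $x$ is bounded on $\mathbb R$ and the gains are positive, $x\equiv0$. So the orbit is the regulation equilibrium.

The connected set $u(\Omega)$ therefore meets $(u_-,u_+)$ in at most one point. Hence $\Omega$ is the regulation equilibrium, or $u\le u_-$ on $\Omega$, or $u\ge u_+$ on $\Omega$.

*Statement 2), boundedness.* Let $x\ge0$, $B(x)=-f(x,0,u_-)>0$ and $v_0=-K_Px-K_D\xi_0(x)$.

- If $v_0\ge u_-$, then $W'=M(x,\xi_0(x))\ge K_Ix/K_D$.
- If $v_0<u_-$, then $W'=-f(x,0,\varphi(v_0))\ge B(x)$.

Moreover $\int_0^\infty\min\{1,B\}=\infty$. This follows from Assumption 2 if $B<1$ eventually, and from $B'\ge-a$ otherwise. So $W\to\infty$ as $x\to\infty$, and likewise as $x\to-\infty$.

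On any compact interval $[0,t]$ of existence, apply Lemma 3 with $R>\max|y|$. It gives
$$H(t)\le V_R(t)\le V_R(0)\le\bar V(0).$$
This bound is independent of $R$ and $t$, so $x$ and $y$ are bounded. By Lemma 2, $\xi\dot\xi\le\xi G(x,y,0)-m\xi^2$, so $\xi$ is bounded too. All solutions are thus defined and bounded for $t\ge0$.

*Statement 2), convergence.* Suppose that $u\le u_-$ on $\Omega$, so that $\psi(v)\le0$ there. Along orbits in $\Omega$ define
$$p(t)=\int_0^\infty e^{-\lambda r}x(t-r)\,dr,\qquad\text{so that}\quad \dot p=x-\lambda p .$$
Both $p$ and $\dot p$ are continuous functions of the point of $\Omega$.

By Lemma 4, $\dot v=\frac d{dt}\psi(v)$. By (10), $-\psi(v)$ and $K_D\ddot p+K_P\dot p+K_Ip$ are then bounded solutions on $\mathbb R$ of the same stable first-order equation. They coincide, so
$$0\le-\psi(v)=K_D\ddot p+\frac A\lambda\dot p+\frac{K_I}\lambda x.\tag{11}$$

At a point of $\Omega$ where $\dot p$ is smallest, $\ddot p=0$ and $p^{(3)}\ge0$. Also $\dot p\le0$ there, because $p$ is bounded. Since $D=0$,
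$$f(x,0,u_-)\ge f(x,0,u)=\ddot x=p^{(3)}+\lambda\ddot p\ge0 .$$
Assumption 2 forces $x<0$. As $A\ge0$, this contradicts (11). The case $u\ge u_+$ is symmetric. By statement 1), every solution converges to the regulation equilibrium.

*Statement 2), stability.* The limiter is the identity near the equilibrium. The linearization has characteristic polynomial
$$s^3+(f_uK_D-f_{\dot q})s^2+(f_uK_P-f_q)s+f_uK_I .$$
The middle coefficients are at least $f_uK_D$ and $bK_P-a>K_I/K_D$, respectively. So the polynomial is Hurwitz. ∎

### D. Necessity of the two conditions

We use the side condition
$$aT_t^2\le1\qquad\text{or}\qquad K_IT_t^2-K_PT_t+K_D>0.\tag{S}$$
It holds for every $T_t$ if $a=0$ or $T_i<4T_d$.

**Theorem 2:**

1) If (C1) fails or $T_t>T_i$, then some plant, set point and hard saturation satisfying Assumptions 1 and 2 admit a hunting periodic solution.

2) If (C2) fails and (S) holds, then some plant, set point and hard saturation satisfying Assumption 1 admit a hunting periodic solution. Also, some plant, set point and soft saturation satisfying Assumptions 1 and 2 admit a nonconstant periodic solution.

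Hence, under (S), conditions (C1) and (C2) are the exact answer to both Q1 and Q2.

**Proof:** Suppose that (C1) fails, so that $a_0=bK_P-K_I/K_D\le a$. Take a bounded $C^1$ function $g$ with $g'\le a$ and $g(q)=a_0q$ on $[-1,1]$. Let $f=g(q)+bu$, $q_d=0$ and $\varphi=\operatorname{sat}_\rho$, with $\rho>\max\{K_P,\sup|g|/b\}$. Both assumptions hold, and $q=\sin(t\sqrt{K_I/K_D})$, $I=K_D\dot q$ is a hunting solution.

In all the remaining cases,
$$A<K_D\min\{a,\lambda^2\}.\tag{12}$$
Note that $T_t>T_i$ means $A<0$. We find a free oscillation into which the controller pumps energy, and then balance that energy with damping.

*Step 1: response to a free oscillation.* Let $g$ be odd and $C^1$. Let $x(t)$ be a periodic solution of $\ddot x=g(x)$ with range $[-X,X]$ and period $\Pi$, and put $y=\dot x$. Feed $q=x$ into (2) with $q_d=0$ and $u=0$. Then $n=v+K_Px$ satisfies
$$\dot n=-\lambda n+h(x),\qquad h(x)=Ax-K_Dg(x).$$
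Its periodic solution is $n(t)=\int_0^\infty e^{-\lambda r}h(x(t-r))\,dr$.

Let $v^\uparrow(x)$ and $v^\downarrow(x)$ be the resulting commands at position $x$ on the upward and downward strokes. Time reversal interchanges the strokes. So if $y(t_0)>0$ and $x_0=x(t_0)$, integration by parts gives
$$\begin{aligned}
v^\uparrow(x_0)-v^\downarrow(x_0)&=\int_0^\infty e^{-\lambda r}[h(x(t_0-r))-h(x(t_0+r))]\,dr\\
&=-\frac1\lambda\int_{\mathbb R}e^{-\lambda|r|}\,h'(x(t_0+r))\,y(t_0+r)\,dr .
\end{aligned}\tag{13}$$

*Step 2: making (13) positive.* If $A<0$, choose $\omega>0$ with $A+K_D\omega^2<0$. Take $g=-\omega^2x$, $x=\sin\omega t$ and $t_0=0$. Then (13) equals $-2\omega(A+K_D\omega^2)/(\lambda^2+\omega^2)>0$. By odd symmetry, $v^\uparrow(0)>0>v^\downarrow(0)$.

If $A\ge0$, use (12) to choose $\omega>0$ with $A/K_D<\omega^2<\min\{a,\lambda^2\}$. Take the pendulum $g=-\omega^2\sin x$. On its separatrix, $y=2\omega\operatorname{sech}\omega t$ and $x\to\pi$, and $y(t+r)/y(t)\le e^{\omega|r|}$. By dominated convergence, as $t\to\infty$,
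$$\frac1{y(t)}\int_{\mathbb R}e^{-\lambda|r|}h'(x(t+r))\,y(t+r)\,dr\to(A-K_D\omega^2)\frac{2\lambda}{\lambda^2-\omega^2}<0 .$$
Fix $t_0$ at which the integral is negative. The periodic solutions with $x(0)=0$ and $y(0)\uparrow2\omega$ converge locally uniformly to the separatrix, with $|y|\le2\omega$. So for one of them $y(t_0)>0$ and (13) is positive. Its amplitude $X$ is less than $\pi$. Modify $g$ outside a neighborhood of $[-X,X]$ so that $xg(x)\le0$ and $g'\le\omega^2$ everywhere.

In both cases $xg(x)\le0$, $\sup g'<a$ and $g(-X)>0$. There are a level $\ell$, a number $\delta\in(0,1]$ and a nondegenerate closed interval $J\subset(-X,X)$ with
$$v^\uparrow>\ell+2\delta,\qquad v^\downarrow<\ell-2\delta\quad\text{on }J.\tag{14}$$
If $A<0$, we take $\ell=0$.

*Step 3: the plant and the limiter.* Put $\rho=|\ell|+1$. For small $\epsilon\in(0,\delta)$, use either of two configurations.

- *Hard:* $\varphi=\operatorname{sat}_\epsilon$ and $q_d=-\lambda\ell/K_I$. This set point shifts the periodic command by $-\ell$.
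- *Soft:* $\varphi=(1-\epsilon)\operatorname{sat}_\epsilon+\epsilon\operatorname{sat}_\rho$ and $q_d=0$.

In both, $u_\pm=\pm\epsilon$ and $|u|\le(1+\rho)\epsilon$. Choose a smooth $\chi\ge0$ supported in $J$ with $2\delta\int\chi>4Xb(1+\rho)$. Consider the plant
$$\ddot q=g(q)+(b+\chi(q))u-\epsilon\gamma\dot q,\qquad 0\le\gamma\le\bar\gamma,$$
where $\bar\gamma$ is fixed so that $\bar\gamma\int_0^\Pi y^2dt>4X(1+\rho)(b+\max\chi)$. Assumption 1 holds for small $\epsilon$. Assumption 2 holds whenever $q_d=0$.

*Step 4: closing the orbit.* Start at $q=-X$, $\dot q=0$, with $I$ displaced by $\eta\in[-\delta/2,\delta/2]$ from its periodic value for $u=0$. At $\epsilon=0$, the plant follows the free oscillation and the displacement decays as $\eta e^{-\lambda t}$. The actual loop differs from this one by terms of size $O(\epsilon)$, uniformly in $(\eta,\gamma)$.

Since $g(-X)>0$, the solution returns transversally to $\dot q=0$ at time $\Pi+O(\epsilon)$. The return point depends continuously on $(\eta,\gamma)$. With $E=\frac12\dot q^2-\int_0^qg$, the increments over this revolution are
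$$\Delta I=-(1-e^{-\lambda\Pi})\eta+O(\epsilon),\qquad
\frac{\Delta E}{\epsilon}=\int(b+\chi)\frac u\epsilon\,\dot q\,dt-\gamma\int\dot q^2dt .$$

For small $\epsilon$, (14) shows that at each position in $J$ the upward input exceeds the downward input by at least $2\delta\epsilon$. The first integral is therefore at least
$$2\delta\int\chi-4Xb(1+\rho)-O(\epsilon)>0 .$$
So $\Delta E>0$ at $\gamma=0$. By the choice of $\bar\gamma$, $\Delta E<0$ at $\gamma=\bar\gamma$. Also $\Delta I>0$ at $\eta=-\delta/2$ and $\Delta I<0$ at $\eta=\delta/2$.

Lemma 5 in the Appendix gives a pair $(\eta,\gamma)$ with $\Delta I=\Delta E=0$. The potential $-\int_0^q g$ is strictly monotone near $-X$, so this solution is periodic.

In the hard configuration its input reaches both limits, so it hunts. If $A<0$, that configuration has $q_d=0$, which completes statement 1). The two configurations together give statement 2). ∎

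Two limitations should be noted. We do not decide whether (C2) is necessary when (S) fails. Also, when $T_t\le T_i$, the set point in the hard configuration need not satisfy Assumption 2.

### E. The exact range of $T$ and the design procedure

**Theorem 3:** Let the gains be given by (3), and let $T_t=T$. The following are equivalent:

1) no plant, set point and hard saturation satisfying Assumption 1 admit a hunting solution;

2) the regulation equilibrium is globally asymptotically stable for every plant, set point and limiter satisfying Assumptions 1 and 2;

3) $aT(1+k_dT)\le k_d$ and $[b(k_pT+k_d)-aT](1+k_dT)>k_pT$.

If $b\ge1$, these statements hold exactly when
$$0<T\le\bar T=\frac{2k_d}{a+\sqrt{a^2+4ak_d^2}},\tag{15}$$
with no upper limit on $T$ if $a=0$.

**Proof:** By (3), $K_IT^2-K_PT+K_D=1/T>0$, so (S) holds. Multiplying (C2) and (C1) by $T^2$ gives the two inequalities in 3). Theorems 1 and 2 now give the equivalence. If $b\ge1$, then $bK_D>1/T$, so (C2) implies (C1). Solving the first inequality for $T$ gives (15). ∎

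The threshold in [1] is only shown to exist, for a linear plant with an unlimited input. The threshold (15) is explicit and cannot be enlarged. It depends on neither $k_p$ nor the saturation level. It gives the following procedure.

Step 1. Rescale the input by the known lower bound on its gain, so that $b=1$, and choose any $k_p,k_d>0$.

Step 2. Choose any $T$ satisfying (15).

Step 3. Compute the gains from (3), and set $T_t=T$.

Gains tuned by another method can be handled too. If they pass the unsaturated test (C1), then every $T_t\le1/(bK_D)$ satisfies (C2). With that choice, and under Assumption 2, saturation removes no gains from the region found in [5] for plants without negative damping.

## IV. WORKED EXAMPLES

Table I evaluates the conditions, with $b=1$, for the five controllers used in [1]. Without saturation, the requirement is $a<K_P-K_I/K_D$ [5]. With saturation and $T_t=T$, it is $a\le k_d/[T(1+k_dT)]$. The entries are values of these formulas, not simulations.

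**TABLE I.** Limits on the slope bound $a$

| $(k_p,k_d,T)$ | $(K_P,K_I,K_D)$ | Unlimited input | Saturated, $T_t=T$ |
|---|---|---|---|
| (1, 2, 0.1) | (21, 10, 12) | 20.17 | 16.67 |
| (6, 4, 0.4) | (16, 15, 6.5) | 13.69 | 3.85 |
| (1, 2, 0.4) | (6, 2.5, 4.5) | 5.44 | 2.78 |
| (2, 1.5, 0.5) | (5, 4, 3.5) | 3.86 | 1.71 |
| (2, 1.5, 0.1) | (17, 20, 11.5) | 15.26 | 13.04 |

The unsaturated analysis can miss the threshold entirely. For $a=2$, $b=1$ and $(k_p,k_d)=(2,1.5)$, condition (C1) reduces to $1.5+0.25T>0$, which holds for every $T$. With saturation, $\bar T\approx0.448$.

Finally, let $a=0$ and assume (C1). Theorem 1 and statement 1) of Theorem 2 show that global regulation of all plants and set points satisfying Assumptions 1 and 2, under every hard saturation, is equivalent to $T_t\le T_i$. So the upper bound in the rule of thumb of [8] is exact for this class, and the choice $T_t=\sqrt{T_iT_d}$ is safe exactly when $T_d\le T_i$.

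## V. CONCLUSIONS

For scalar second-order plants satisfying Assumption 1, the Routh–Hurwitz test and the rule $1/T_t\ge1/T_i+aT_d$ exclude hunting at every saturation level. Under Assumption 2 they give global regulation. The conditions are also necessary under (S), which covers every gain-mapped controller with $T_t=T$, so the admissible range of $T$ is now known exactly. Necessity outside (S), filtered derivatives, and time-varying references and loads are not treated here.

## APPENDIX

**Lemma 5** (Poincaré–Miranda theorem, see [16]): Let $h_1,h_2$ be continuous real functions on a closed rectangle. Suppose that each $h_j$ is positive on the side where the $j$-th coordinate is smallest and negative on the side where it is largest. Then $h_1$ and $h_2$ have a common zero.
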